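# Sequential and Parallel Integer Multiplication in $(8/3+\varepsilon)n$ Digits of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present LMIM and LMK, two deterministic algorithms that overwrite two $n$-digit integers, written in any fixed base, with their product. Every standard (schoolbook) algorithm needs at least $3n-1$ digits of memory in total, and we know of no earlier algorithm of any kind that uses fewer than $3n-o(n)$. On one processor, LMIM uses $\frac83 n+O(\sqrt{n\log n})$ digits, input and output included, and $O(n^2)$ operations. On $P$ processors with distributed memory, it uses $(\frac83+\varepsilon)n/P$ digits per processor for any fixed $\varepsilon>0$, provided that $n/P$ exceeds a suitable multiple of $\log n$. Its computational, bandwidth and latency costs are then $O(n^2/P)$, $O(n)$ and $O(P\log P)$. These are within the bounds known for De Stefani's COPSIM with $80n/P$ digits per processor. When $n$ exceeds a suitable multiple of $P^4$, LMK attains the same memory and bandwidth bounds with computational cost $O(n^{\log_2 3}/P)$ and latency $O(P^3)$.

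## 1 Introduction

The time needed to multiply two $n$-digit integers has been studied for decades. The standard algorithm takes $\Theta(n^2)$ digit operations, and Karatsuba's takes $\Theta(n^{\omega})$, where $\omega=\log_2 3$ [13]. Methods based on the Fourier transform are quasi-linear [21, 11].

In the distributed memory model, De Stefani [7] gave parallel versions of the standard and Karatsuba algorithms, called COPSIM and COPK, with optimal speedup and bandwidth in their classes. They run in total memory $80n$ and $40n$, respectively, which is within a constant factor of the $2n$ digits of the input. That constant determines the largest product a given machine can compute. We ask how small it can be.

The product also has $2n$ digits, so one may hope to write it over the factors. The classical shift-and-add method overwrites one factor and keeps the other until the end. It uses three $n$-digit registers, as in the design of Burks, Goldstine and von Neumann [2]. No rescheduling of the standard algorithm does better. Moreover, any algorithm that improves the constant 3 yields a factoring method that is exponentially faster than trial division on average (Section 2.3).

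In this work we lower the constant to $8/3$ for all inputs. The excess over the size of the input thus drops from $n$ to about $2n/3$. The saving costs nothing asymptotically in computation or communication relative to COPSIM with $\Theta(n/P)$ memory per processor.

**Related work.** Roche [20], Cheng [3], Giorgi, Grenet and Roche [9], and Dumas and Grenet [8] give fast multiplication algorithms for polynomials or integers with very little workspace. They hold the inputs and the output separately, so their total is at least $4n-O(1)$. The same holds for the quantum circuits of Kahanamoku-Meyer and Yao [12] when both factors are stored. Halpenny, Sireesh and Wallden [10] overwrite one factor and retain the other. Nissim, Schwartz and Spiizer [17] reduce the communication and memory footprint of Toom–Cook algorithms.

The closest work is that of Cook, Ghentiyala, Mertz, Pyne and Sheffield [4]. They show, under a cryptographic assumption, that both factors cannot be overwritten with only $O(\log n)$ extra bits. As far as we know, it has not been asked whether $(1-\gamma)n$ extra digits suffice for some $\gamma>0$.

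Our construction uses three earlier ideas.

- Lenstra [16] showed that the divisors of $C$ in a given invertible residue class modulo $S>C^{1/3}$ can be found in polynomial time; see also Rivest and Shamir [19]. Our algorithms end with $C$ and such a residue. They can be viewed as running this kind of recovery backwards and in place.
- Quantum circuits for modular arithmetic reuse the space released by the shrinking operands of Euclid's algorithm. Proos and Zalka [18] store cofactors there. Khattar et al. [14] and Schrottenloher [22] store a transcript and replay it.
- Reducing two integers by small transformations read from their low digits is the principle of the $k$-ary gcd algorithm [23]. Our divide-and-conquer version follows [24, 1].

**Our contributions.** We present LMIM (Low-Memory Integer Multiplication) and LMK (Low-Memory Karatsuba). Throughout, the base is fixed, the inputs may be destroyed, and memory bounds include the input and the output.

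**Theorem 1.** *On one processor, LMIM multiplies two $n$-digit integers with $O(n^2)$ operations in $\frac83n+O(\sqrt{n\log n})$ digits of memory. Further, for every fixed $\varepsilon>0$ there is a $\kappa$ such that, if $n/P\ge\kappa\log_2 n$, LMIM runs on $P$ processors with $(\frac83+\varepsilon)n/P$ digits each. Its computational cost is $O(n^2/P)$, its bandwidth cost is $O(n)$, and its latency is $O(P\log P)$.*

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a $\kappa$ such that, if $n\ge\kappa P^4$, LMK multiplies two $n$-digit integers on $P$ processors with $(\frac83+\varepsilon)n/P$ digits each. Its computational cost is $O(n^\omega/P)$, its bandwidth cost is $O(n)$, and its latency is $O(P^3)$. For $P=1$, the time can be lowered to $O(n\log^2 n\log\log n)$ in the same memory.*

We do not claim that $8/3$ is optimal. The communication bounds of LMK are larger than those of COPK.

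**Paper organization.** Section 2 gives the model and the lower bounds that serve for comparison. Section 3 outlines the strategy, and Section 4 presents the subroutines. We analyze LMIM in Section 5 and LMK in Section 6.

## 2 Preliminaries

We compute $C=A\times B$ for $0\le A,B<s^n$. The base $s\ge2$ is fixed, and hidden constants may depend on it. We assume that $n$ is large and that $P$ divides $n$.

The machine is that of [7]. It has $P$ processors, each with $M$ words of local memory, which exchange point-to-point messages. A processor sends or receives one message at a time. Since constants matter here, a word holds exactly one base-$s$ digit, and buffers and counters are charged to $M$.

### 2.1 Data layout

Initially, processor $i$ holds the $i$-th group of $n/P$ consecutive digits of $A$ and of $B$. At the end, it holds the $i$-th group of $2n/P$ digits of $C$.

Fix a *block length* $b$ with $\log_2 n\le b\le n/P$, and let $\beta=s^b$. Long data are kept in one *array* of digits, which is divided among the processors into equal consecutive *shares* of $K$ blocks. Unused digits lie at the end of the array, and the *length* of the array is the number of digits in use. Each processor also has $O(b)$ digits of scratch space.

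A *field* is a run of consecutive blocks, least significant first. A field of $\ell$ digits holds a residue modulo $s^\ell$, read either as unsigned or as signed in radix complement. An integer $x$ with a known bound $|x|\le s^p$ is kept in a signed field of $p+2$ digits, rounded up to a multiple of $b$. Its top digit is then $0$ or $s-1$, and the field is lengthened by repeating that digit. All processors know the positions of the $O(1)$ fields in use.

### 2.2 Algorithmic performance metrics

Besides $M$, we count digit operations $T$, transmitted words $BW$, and messages $L$ along the critical path. Address arithmetic has unit cost.

We use the following special cases of [7, Theorems 12 and 15]. Let the factors have $\ell\ge P^2$ digits and be evenly partitioned, and let $M$ be a suitable constant multiple of $\ell/P$. Then:

| | $T$ | $BW$ | $L$ |
|---|---|---|---|
| COPSIM | $O(\ell^2/P)$ | $O(\ell)$ | $O(P\log^2P)$ |
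| COPK | $O(\ell^\omega/P)$ | $O(\ell P^{\omega-2})$ | $O(P^{\omega-1}\log^2P)$ |

Sums and differences need $M=O(\ell/P)$, $T=O(\ell/P+\log P)$ and $BW,L=O(\log P)$ [7, Lemmas 7 and 9]. Only the proof in Section 6.3 depends on these results.

### 2.3 Memory lower bounds for integer multiplication algorithms

Two simple observations explain the role of the constant 3. Neither is used by our algorithms.

A *standard* algorithm [6] computes each digit product $A[i]B[j]$ directly from the input digits. It obtains $C[\ell]$ by a summation tree over the products with $i+j=\ell$ and the carry. Different trees are disjoint, and each stored value occupies at least one word.

**Fact 3.** *Every standard algorithm has $MP\ge 3n-1$.*

*Proof.* Serialize the execution so that words are erased one at a time. If every input digit survives to the end, the claim is clear. Otherwise, consider the first moment at which some input digit, say $A[i]$, is in no memory. The other $2n-1$ input digits are present. For each $j$, some value on the tree path from $A[i]B[j]$ to $C[i+j]$ is also present, or else $C[i+j]$ could not be obtained. These $n$ paths are disjoint. ∎

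The second observation is the argument of Cook et al. [4], with the extra space left as a parameter.

**Fact 4.** *Suppose that a deterministic Turing machine with $s$ symbols and one tape of $2n+e$ cells, where $e=O(n)$, transforms $(A,B,0^e)$ into $(AB,0^e)$. Then a deterministic $O(n)$-space algorithm factors the product of two independent uniform primes below $s^n$ in expected time $s^e n^{O(1)}$.*

*Proof.* We may assume that the machine halts in a fixed state and head position. It has $O(ns^{2n+e})$ configurations, each with at most one successor and $O(1)$ predecessors. Those that lead to the output $C$ form a tree, which contains the initial configuration of every factorization of $C$ into two integers below $s^n$. This tree can be traversed from its root while storing $O(1)$ configurations.

The trees of different outputs are disjoint. By Chebyshev's bound, each $C$ has probability $O(n^2s^{-2n})$. The expected size of the tree is therefore $O(n^3s^e)$. ∎

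For $C\approx s^{2n}$, the value $e=n$ corresponds to the cost $C^{1/2}$ of trial division. Our value $e\approx 2n/3$ corresponds to the cost $C^{1/3}$ of Lehman's method [15].

## 3 Overview of the algorithm strategy

Pad the inputs so that $3b$ divides $n$. This adds $O(b)$ digits. Put $h=2n/3$ and $k=h/b$, and write
$$A=A_0+s^hA_1,\qquad B=B_0+s^hB_1,$$
where $A_0,B_0$ have $h$ digits and $A_1,B_1$ have $h/2$ digits. Define
$$Z=\lfloor AB/s^{2h}\rfloor,\qquad t=(A_1B_0+A_0B_1)\bmod s^h .$$
Both have $h$ digits, and
$$C=\big((A_0B_0+s^ht)\bmod s^{2h}\big)+s^{2h}Z. \tag{1}$$

Both algorithms pass through the following states, up to exchanging $A_0$ and $B_0$ in the last row. Note that $4h=8n/3$.

| | Contents | Digits |
|---|---|---|
| Start | $A_0,\ A_1,\ B_0,\ B_1$ | $3h$ |
| After phase 1 | $A_0,\ A_1,\ B_0,\ B_1,\ Z$ | $4h$ |
| After phase 2 | $A_0,\ t,\ B_0,\ Z$ | $4h$ |
| After phase 3 | $C\bmod s^{2h},\ B_0,\ Z$ | $4h$ |

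Phases 1 and 3 are variants of long multiplication. The difficulty is phase 2. The memory is full, and the upper half of $t$ depends on all digits of $A_1$ and $B_1$, so none of them can simply be overwritten.

We view $t$ as the determinant, modulo $s^h$, of the vectors $v=(A_1,-B_1)$ and $w=(A_0,B_0)$. We repeatedly divide both vectors by a $2\times2$ matrix of determinant $\beta$. The matrix is chosen so that it divides $w$ exactly and each vector loses about $b$ digits. The matrix and the remainder of $v$ take about $b$ digits each, so they fit in the space released. Once $v$ is nearly used up, we undo the divisions of $w$ and accumulate $t$ by Horner's rule.

## 4 Parallel algorithmic components

### 4.1 Sweeps with distributed memory

A *sweep* is one of the following operations, with parameters known to all processors.

- **EDIT** inserts or deletes at most $b$ consecutive digits at any position, shifting the rest of the array. Alternatively, it *reads* at most $b$ consecutive digits, making them known to all processors.
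- **LIN** takes disjoint fields $X,Y$ and integers $\lambda,\mu,\nu,\lambda',\mu',\nu'$ of $O(b)$ digits. It replaces $(X,Y)$ by $(\lambda X+\mu Y+\nu,\ \lambda'X+\mu'Y+\nu')$. Each result is reduced modulo the size of its own field.

In particular, LIN can negate a field, or add a small multiple of one field to another.

**Lemma 5.** *A sweep needs $O(b)$ scratch digits per processor and has $T=O(Kb^2)$, $BW=O(Kb)$ and $L=O(K+\log P)$. For EDIT, $T=O(Kb)$.*

*Proof.* In a shift, each processor passes at most $b$ digits to a neighbour and moves the rest locally. In a read, the digits are cut into $O(\log P)$ pieces and pipelined down a binary tree. This takes $O(\log P)$ messages and $O(b+\log P)=O(b)$ words.

For LIN, let $X^{(i)}$ be block $i$ of $X$. Past the end of the field, let $X^{(i)}$ be $\beta-1$ if $X$ is negative and $0$ otherwise. Define $Y^{(i)}$ likewise. Two reads give the signs. The new value of $X$ is congruent to
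$$\nu+\sum_i(\lambda X^{(i)}+\mu Y^{(i)})\beta^i,$$
where $i$ ranges over the blocks of $X$. The same holds for $Y$ with the primed coefficients.

Cut the range of $i$ into *runs* wherever a field ends or the owner of $X^{(i)}$ or $Y^{(i)}$ changes. Each processor takes part in $O(1)$ runs, each of at most $K$ blocks. The fields lie at a fixed offset, so the indices of the two owners of a run differ by one of two fixed numbers. Hence the runs can be scheduled in $O(1)$ stages of disjoint pairs.

Within a run, the owners exchange their blocks one at a time, from low to high. Each computes its linear combination, adds its running carry, stores the low block in place, and keeps the rest as a signed carry of $O(b)$ digits. The initial carry is $\nu$ or $\nu'$ in the first run and $0$ in the others.

The final carry of a run has $O(1)$ blocks. These are sent to the owners of the positions that follow the run, or dropped if they lie past the end of the field. Group them by sign and by rank within their carry. This gives $O(1)$ nonnegative integers, each with $O(1)$ nonzero blocks per processor, which remain to be added or subtracted.

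To add one of them, each processor adds locally and notes whether its segment generates a carry or would propagate one. A prefix computation on these bits, with $O(\log P)$ messages of $O(1)$ words, tells each processor whether to increment its segment. Subtraction is the same with borrows. ∎

### 4.2 Multiplication over one factor

Let a field $F$ hold $X+\beta^\ell U$ with $0\le X<\beta^\ell$, and let $Y$ be a disjoint field. For $i=\ell-1,\dots,0$, the subroutine $\mathrm{OVER}(F,\ell,Y)$ does the following:

1. Read block $i$ of $F$, and call it $x$.
2. Add $x(Y-1)$ to the field formed by blocks $i,i+1,\dots$ of $F$.

**Lemma 6.** *OVER uses $O(\ell)$ sweeps and no extra array space. It leaves $XY+\beta^\ell U$ in $F$, modulo the size of $F$.*

*Proof.* Iteration $i$ does not alter the blocks below $i$. Hence $x$ is always block $i$ of the original $X$, and the total added is $X(Y-1)$. ∎

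### 4.3 The top third of the product

For $r=0,1,2$, let
$$W_r=\sum_{rk\le i+j<(r+1)k}A^{(i)}B^{(j)}\beta^{\,i+j-rk}.$$
The subroutine HIGH proceeds as follows:

1. Append a zero field $F$ of $k+3$ blocks, and add $W_0$ to it.
2. For $r=1,2$, replace $F$ by $\lfloor F/s^h\rfloor$, and add $W_r$ to it.
3. Trim $F$ to $k$ blocks.

**Lemma 7.** *HIGH computes $Z$ and preserves $A$ and $B$. It uses $O(n/b)$ sweeps and $h+3b$ extra digits of the array.*

*Proof.* The terms of $W_r$ with a given $i$ add up to $A^{(i)}$, times a run of blocks of $B$, times a power of $\beta$. One read and one LIN add them to $F$. Their sum is below $\beta s^h$, so $W_r<(n/b)\beta s^h\le\beta^2s^h$, and $F$ never overflows. Division by $s^h$ consists of $k$ deletions followed by $k$ insertions. Finally, $AB=W_0+s^hW_1+s^{2h}W_2$, so the result is $\lfloor AB/s^{2h}\rfloor<s^h$. ∎

### 4.4 Division of two vectors by a matrix

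For $v,w\in\mathbb Z^2$, write $[v,w]=v_1w_2-v_2w_1$. We track the sizes of $v$ and $w$ by a pair of integers $p=(p_1,p_2)$ such that
$$|v_i|\le s^{p_i},\qquad |w_i|\le s^{p_i+h/2}\qquad(i=1,2). \tag{2}$$

The local subroutine STEP receives $v$ and $w$ modulo $\beta$, together with $p_1,p_2\ge b$. It proceeds as follows:

1. Let $g=\gcd(w_1,\beta)$ and $f=\beta/g$. Since $w_1/g$ is coprime to $f$, there is a unique $c\in[0,f)$ with $c\,w_1/g\equiv w_2\pmod f$.
2. Let $d=(d_1,d_2)$, where $d_1=v_1\bmod g$ and $d_2=\big(v_2-c(v_1-d_1)/g\big)\bmod f$.
3. Let $\theta=s^{p_2-p_1}$. Generate vectors $z_i=(x_i,y_i)$ by
$$z_0=(0,f),\qquad z_1=(g,c),\qquad z_{i+1}=z_{i-1}-\lfloor y_{i-1}/y_i\rfloor z_i .$$
Stop at the first index $i+1$ with $\theta|x_{i+1}|>y_{i+1}$.
4. Let $G$ have columns $\pm z_{i+1}$ and $z_i$, with the sign that makes $\det G$ positive. With $\xi=|x_{i+1}|$ and $\eta=y_i$, let
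$$p_1'=p_1-b+\lceil\log_s4\eta\rceil,\qquad p_2'=p_2-b+\lceil\log_s4\xi\rceil .$$

All these quantities depend only on $p$ and on $v,w$ modulo $\beta$. The *record* of the step is $(g,c,d_1,d_2,p_1,p_2)$, and it determines $G$. We define
$$w'=G^{-1}w,\qquad v'=G^{-1}(v-d).$$

**Lemma 8.** *STEP has the following properties.*

*(a) $\det G=\beta$, and the entries of $G$ and $d$ are at most $\beta$ in absolute value.*

*(b) $v'$ and $w'$ are integer vectors, and $[v,w]=[d,w]+\beta[v',w']$.*

*(c) If $(v,w,p)$ satisfies (2), then so does $(v',w',p')$.*

*(d) $p_1'+p_2'\le p_1+p_2-b+6$. Also, $p_i'\ge1$ and $|p_i'-p_i|\le b$.*

*(e) If $p_1,p_2=O(n)$, the record has $2b+O(\log n)$ digits. Running STEP, or rebuilding $G$ from the record, takes $O(b^2)$ operations and $O(b)$ space.*

*Proof.* (a) The $y_i$ are nonnegative and strictly decreasing, so all quotients are at least $1$. Hence $x_1,x_2,\dots$ are nonzero, alternate in sign, and do not decrease in absolute value. The stopping condition fails at $z_0$ and holds at any later vector with second coordinate $0$. Thus step 3 is well defined and terminates.

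Let $\Gamma$ be the lattice spanned by $z_0$ and $z_1$. It has index $fg=\beta$ in $\mathbb Z^2$, and any two consecutive $z_i$ form a basis of it. By the alternation of signs,
$$\det G=\xi\eta+|x_i|\,y_{i+1}=\beta. \tag{3}$$
Since $\xi,\eta\ge1$, $|x_i|\le\xi$ and $y_{i+1}<\eta$, all entries of $G$ are at most $\beta$ in absolute value. Also $0\le d_1<g$ and $0\le d_2<f$.

(b) By the choice of $c$, the vector $w-(w_1/g)z_1$ is an integer multiple of $z_0$. By the choice of $d$, so is $v-d-\frac{v_1-d_1}{g}z_1$. Hence $w$ and $v-d$ lie in $\Gamma=G\mathbb Z^2$. The identity follows from $[Gv',Gw']=\beta[v',w']$.

(c) The stopping rule gives $\theta|x_i|\le\eta$ and $y_{i+1}\le\theta\xi$. Let $u$ be a vector with $|u_1|\le R$ and $|u_2|\le\theta R$. By Cramer's rule,
$$|(G^{-1}u)_1|\le\frac{\eta R+|x_i|\theta R}{\beta}\le\frac{2\eta}{\beta}R,\qquad
|(G^{-1}u)_2|\le\frac{y_{i+1}R+\xi\theta R}{\beta}\le\frac{2\xi}{\beta}\theta R .$$
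Since $p_1,p_2\ge b$, the vector $u=v-d$ satisfies the hypothesis with $R=2s^{p_1}$. This gives $|v_1'|\le4\eta s^{p_1-b}\le s^{p_1'}$ and $|v_2'|\le4\xi s^{p_2-b}\le s^{p_2'}$. Taking $u=w$ and $R=s^{p_1+h/2}$ gives the bounds on $w'$.

(d) By (3), we have $\xi\eta\le\beta$, so
$$\lceil\log_s4\eta\rceil+\lceil\log_s4\xi\rceil\le\log_s(16\beta)+2\le b+6 .$$
Each of the two ceilings lies between $1$ and $b+2$.

(e) Since $c<f$ and $fg=\beta$, the numbers $g$ and $c$ together have at most $b+2$ digits. The same holds for $d_1$ and $d_2$. Their lengths and $p$ take $O(\log n)$ digits.

The computation consists of $O(1)$ runs of the extended Euclidean algorithm and $O(1)$ other arithmetic operations, all on $O(b)$-digit numbers. Each of the $O(b)$ stopping tests is a comparison of shifted digit strings, so $\theta$ is never written out. ∎

The lemma makes no assumption on $v$ and $w$ beyond (2). When Euclid's algorithm meets a large quotient, $p_1$ and $p_2$ drift apart. The weight $\theta$ ensures that their sum still drops by almost $b$ at every step.

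## 5 LMIM: Low-Memory Integer Multiplication

### 5.1 Overwriting the upper parts of the factors

The subroutine FOLD implements phase 2. It starts from
$$w=(A_0,B_0),\qquad v=(A_1,-B_1),\qquad p_1=p_2=h/2 .$$
Then (2) holds, and $t=[v,w]\bmod\beta^k$.

The four coordinates are kept in signed fields sized according to (2), in the order $w_1,v_1,w_2,v_2$. They are followed by $Z$ and then by a stack of records. The records are packed without rounding to blocks.

1. **Descent.** Set $j=0$. While $j<k$ and $\min(p_1,p_2)\ge b$:
   - run STEP and push its record;
   - replace $(v,w,p)$ by $(v',w',p')$, and increase $j$.
2. **Turn.** Replace $v$ by a field $\tau$ of $k-j$ blocks that holds $[v,w]\bmod\beta^{k-j}$:
   - If $j=k$, delete $v$, and let $\tau$ be an empty field following $w_1$.
   - Otherwise, if $p_1<b$, move $v_1$ to the scratch space. Lengthen or truncate $v_2$ to $k-j$ blocks, negate it, multiply it by $w_1$ using OVER, and add $v_1w_2$.
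   - Otherwise $p_2<b$. Move $v_2$ to the scratch space. Lengthen or truncate $v_1$ to $k-j$ blocks, multiply it by $w_2$ using OVER, and subtract $v_2w_1$.
3. **Ascent.** While $j>0$:
   - decrease $j$, pop a record, and recover $G$, $d$ and $p$;
   - set $w\leftarrow Gw$, and then $\tau\leftarrow(\beta\tau+[d,w])\bmod\beta^{k-j}$.

Finally, FOLD trims $w_1$ and $w_2$ to $h$ digits.

**Lemma 9.** *FOLD restores $A_0$ and $B_0$, erases $A_1$ and $B_1$, and leaves $t$ immediately after $A_0$ or $B_0$. It uses $O(n/b)$ sweeps and $O(nb)$ further operations. Apart from $Z$, the array never holds more than $3h+O(b+(n/b)\log n)$ digits.*

*Proof.* **Correctness.** Let $v^j,w^j,p^j$ be the values after $j$ descent steps. They satisfy (2) by Lemma 8(c). We claim that after the turn, and after each ascent step,
$$w=w^j,\qquad \tau=[v^j,w^j]\bmod\beta^{k-j}.$$
After the turn this holds by Lemma 6. An ascent step preserves it, since $w^j=Gw^{j+1}$ and, by Lemma 8(b),
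$$[v^j,w^j]=[d,w^j]+\beta[v^{j+1},w^{j+1}].$$
For $j=0$, the claim gives $w=(A_0,B_0)$ and $\tau=t$.

**Cost.** A descent step reads the lowest block of each coordinate, and every processor runs STEP. The four fields are lengthened by two blocks each. Two LIN sweeps then compute
$$\operatorname{adj}(G)(v-d)=\beta v',\qquad \operatorname{adj}(G)w=\beta w',$$
where $\operatorname{adj}(G)=\beta G^{-1}$ is the adjugate. These values fit in their fields by Lemma 8(c,d). Finally, the lowest block of each field, which is zero, is deleted, and the fields are trimmed to their new sizes.

In an ascent step, the fields of $w$ are lengthened by one block, multiplied by $G$, and trimmed. A zero block is inserted at the low end of $\tau$, and two LIN sweeps add $d_1w_2-d_2w_1$.

Thus each of the at most $2k$ steps takes $O(1)$ sweeps and $O(b^2)$ further operations. The turn takes $O(n/b)$ sweeps.

**Memory.** By Lemma 8(d), the $p_i^j$ are positive and
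$$p_1^j+p_2^j\le h-jb+6j .$$
After $j$ descent steps, the data therefore have at most the following sizes.

| Data | Digits |
|---|---|
| $v$ | $h-jb+6j+O(b)$ |
| $w$ | $2h-jb+6j+O(b)$ |
| stack | $2jb+O(j\log n)$ |

The terms in $jb$ cancel, and the sum is $3h+O(b+j\log n)$, with $j\le k$. During the turn and the ascent, $v$ is replaced by $\tau$, which has $h-jb$ digits. The same bound therefore applies. Within a single step, only $O(b)$ further digits are used. ∎

### 5.2 The complete algorithm

LMIM proceeds as follows:

1. Rearrange the input so that the array holds $A$ followed by $B$.
2. Compute $Z$ using HIGH.
3. Run FOLD.
4. If $t$ follows $A_0$, let $F$ be the field formed by both, which holds $A_0+s^ht$. Run $\mathrm{OVER}(F,k,B_0)$ and delete $B_0$. If $t$ follows $B_0$, do the same with $A_0$ and $B_0$ exchanged.
5. Rearrange the array into the output layout.

**Theorem 10.** *For $\log_2n\le b\le n/P$, LMIM computes $A\times B$ with*
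$$M=\frac{8n}{3P}+O\!\Big(b+\frac{n\log n}{bP}\Big),\qquad T=O\!\Big(\frac{n^2}{P}\Big),$$
$$BW=O\!\Big(\frac{n^2}{bP}\Big),\qquad L=O\!\Big(\frac nb\Big(\frac{n}{bP}+\log P\Big)\Big).$$

*Proof.* By Lemmas 6, 7 and 9, after step 4 the array holds $(A_0B_0+s^ht)\bmod s^{2h}$ followed by $Z$. By (1), this is $C$.

The same lemmas bound the length of the array by $4h+O(b+(n/b)\log n)$ at all times. We choose the smallest shares that accommodate this length. Adding the scratch space gives the bound on $M$, and $K=O(n/(bP))$.

For step 1, regard each share as holding a piece of $A$, a piece of $B$, and filler digits. We delete the filler and move the pieces of $B$ to the end, at most $b$ digits at a time. This takes $O(n/b+P)=O(n/b)$ EDIT sweeps. Step 5 inserts filler in the same way.

In total there are $O(n/b)$ sweeps and $O(nb)=O(n^2/P)$ further operations. Lemma 5 gives the remaining bounds. ∎

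### 5.3 Comparison with the lower bounds

*Proof of Theorem 1.* For $P=1$, take $b=\lceil\sqrt{n\log_2n}\,\rceil$ in Theorem 10.

For general $P$, take $b=\lceil\delta n/P\rceil$ with $0<\delta<1$, and let $\kappa=\delta^{-2}$. Then $b\ge\delta^{-1}\log_2n$, so $M=(\frac83+O(\delta))n/P$, with a hidden constant independent of $\delta$. Choose $\delta$ so that the error term is at most $\varepsilon$. The other bounds become $T=O(n^2/P)$, $BW=O(n)$ and $L=O(P\log P)$. ∎

By Fact 3, no standard algorithm can run in this memory when $\varepsilon<1/3$ and $n$ is large. The bandwidth of LMIM is nevertheless $O(n^2/(MP))$, which is the optimal order for standard algorithms [6, 7].

## 6 LMK: Low-Memory Karatsuba Multiplication

To benefit from fast multiplication, LMK performs many steps of FOLD at once. Fix a small $\delta>0$, and let $b=\lceil\delta^{-1}\log_2n\rceil$. Choose a power of two $q$ such that $m=qb$ lies in $(\delta n/2,\delta n]$, and pad $n$ to a multiple of $3m$. LMK uses $O(m)$ scratch digits in total.

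### 6.1 Batches of steps

Let $\ell$ be a power of two. The subroutine $\mathrm{JUMP}(\ell)$ receives $p$ and the residues of $v,w$ modulo $\beta^\ell$. It follows the descent until $\ell$ steps are done or $\min(p_1,p_2)<b$, and appends their records to a buffer. It returns the number $r$ of steps done, the final $p$, and a pair $(\mathbf G,\mathbf d)$ such that
$$\det\mathbf G=\beta^r,\qquad w=\mathbf Gw^*,\qquad v=\mathbf d+\mathbf Gv^*, \tag{4}$$
where $v^*,w^*$ are the vectors after these steps.

If $\ell=1$, JUMP runs STEP, or returns $r=0$ and $(I,0)$ if the descent has stopped. Otherwise it proceeds as follows:

1. Call $\mathrm{JUMP}(\ell/2)$ to obtain $(\mathbf G_1,\mathbf d_1)$. If fewer than $\ell/2$ steps were done, return this result.
2. Compute $\operatorname{adj}(\mathbf G_1)(v-\mathbf d_1)$ and $\operatorname{adj}(\mathbf G_1)w$ modulo $\beta^\ell$, and divide them by $\beta^{\ell/2}$. By (4), this gives the current vectors modulo $\beta^{\ell/2}$.
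3. Call $\mathrm{JUMP}(\ell/2)$ on them to obtain $(\mathbf G_2,\mathbf d_2)$. Return $(\mathbf G_1\mathbf G_2,\ \mathbf d_1+\mathbf G_1\mathbf d_2)$.

Property (4) follows by induction. By Lemma 8(a), the entries of $\mathbf G$ and $\mathbf d$ are at most $(2\beta)^r$ in absolute value.

Hence a node at depth $i$ in the recursion tree of $\mathrm{JUMP}(q)$ performs $O(1)$ products, sums and shifts on integers of $O(m/2^i)$ digits. The data along a path of the tree, together with the buffer, take $O(m)$ digits. Given the records, the same tree with step 2 omitted rebuilds $(\mathbf G,\mathbf d)$.

### 6.2 LMK on one processor

A *long sweep* is a sweep with $m$ in place of $b$, on fields that need not be aligned. It processes its fields from the low end in pieces of $m$ digits, with a carry of $O(m)$ digits. It thus takes $O(n/m)$ copies, products and sums of $O(m)$-digit integers.

LMK is LMIM with the following changes.

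- HIGH and OVER use blocks of $m$ digits and long sweeps. In the turn, the length of $\tau$ is rounded up to a multiple of $m$, and $\tau$ is truncated afterwards. Fields are resized by long sweeps.
- The descent proceeds in batches. Each batch calls $\mathrm{JUMP}(q)$, pushes the records, and replaces $v,w$ by $\operatorname{adj}(\mathbf G)(v-\mathbf d)/\beta^r$ and $\operatorname{adj}(\mathbf G)w/\beta^r$.
- The ascent pops one batch at a time and rebuilds $(\mathbf G,\mathbf d)$. It sets $w\leftarrow\mathbf Gw$, lengthens $\tau$ by $rb$ digits, and sets $\tau\leftarrow\beta^r\tau+[\mathbf d,w]$.

**Theorem 11.** *Suppose that $\ell$-digit integers can be multiplied in time $\mathrm{mul}(\ell)$ and space $O(\ell)$, where $\mathrm{mul}(\ell)/\ell$ is nondecreasing. For fixed $\delta$ and large $n$, LMK computes $A\times B$ on one processor in time*
$$O\Big(n\log n+\sum_{i=0}^{\log_2q}2^i\,\mathrm{mul}(m/2^i)\Big).$$
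*It uses $(\frac83+O(\delta))n$ digits, where this hidden constant is independent of $\delta$.*

*Proof.* By (4), we have $[v,w]=[\mathbf d,w]+\beta^r[v^*,w^*]$. So, between batches, the state is one of those analyzed in Lemma 9, and the algorithm is correct.

Within a batch, each field and the stack change length by $O(m)$. The total memory is therefore $\frac83n+O(m+(n/b)\log n)=(\frac83+O(\delta))n$.

There are $O(1/\delta)$ long sweeps and $O(1/\delta)$ recursion trees. The leaves of these trees cost $O((n/b)b^2)=O(n\log n)$ in total. The internal nodes and the long sweeps account for the sum. ∎

With Karatsuba's algorithm, the sum is geometric and the time is $O(n^\omega)$. With the Schönhage–Strassen algorithm, which also runs in linear space, the time is $O(n\log^2n\log\log n)$.

### 6.3 LMK with distributed memory

*Proof of Theorem 2.* Theorem 11 covers $P=1$. Let $P\ge2$, and take $\kappa$ large enough that $m/P^2\ge\max(P^2,b)$.

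**Layout.** The array is divided into equal shares as before. The record buffer and the long scratch integers are partitioned evenly among the processors. We multiply these integers using COPK, and add and subtract them as in Section 2.2. A shift or truncation that changes the length by a constant factor takes $O(1)$ messages per processor. The scratch space is $O(m/P)$ per processor, so $M=(\frac83+O(\delta))n/P$. Choose $\delta$ so that the error term is at most $\varepsilon$.

**Rearrangements and long sweeps.** The first and last rearrangements use $O(P)$ EDIT sweeps with block length $\lfloor m/P\rfloor$. By Lemma 5, they have $T,BW=O(n)$ and $L=O(P\log P)$. A long sweep copies each piece into the scratch space, operates on it, and copies it back. All long sweeps together take $O(1)$ copies, sums and calls to COPK on $O(m)$ digits.

**Upper nodes.** Call a node at depth $i$ of a recursion tree *upper* if $2^i<P^2$. Upper nodes are executed one at a time by all the processors. Their operands are padded to at least $m/2^i\ge P^2$ digits, so the bounds of Section 2.2 apply. There are $O(P^2)$ upper nodes, in $O(\log P)$ levels. Together they have
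$$T=O\Big(\sum_i\frac{2^i(m/2^i)^\omega}{P}\Big)=O\Big(\frac{n^\omega}{P}\Big),$$
$$BW=O(nP^{\omega-2}\log P)=O(n),\qquad L=O(P^{\omega+1}\log^2P)=O(P^3).$$

**Lower subtrees.** There remain $O(P^2)$ subtrees, each with $O(m/P^2)$ digits of data. Each is gathered on one processor and executed there. Its results are then scattered, and its counters are broadcast. This takes $O(P)$ messages and $O(n/P^2)$ words per subtree, for a total of $L=O(P^3)$ and $BW=O(n)$. The total time is
$$O\big(P^2(n/P^2)^\omega+n\log n\big)=O(n^\omega/P),$$
because $2\omega-2>1$ and $P\le n^{1/4}$. ∎

## 7 Conclusion

We have shown that two $n$-digit integers can be multiplied in $(\frac83+\varepsilon)n$ digits of total memory. Sequentially, this is possible in quasi-linear time. With enough digits per processor, it is possible in distributed memory within the cost bounds of COPSIM, or with the computational cost of COPK.

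Two questions remain open. The first is the best constant achievable in polynomial time, which now lies between $2$ and $8/3$. Coppersmith's method [5] recovers two $n$-digit primes from their product and half the digits of one of them, which suggests $5/2$ as the next target. We do not know how to carry out its higher-dimensional lattice reduction in place.

The second is whether the bandwidth $O(nP^{\omega-2})$ of COPK can be attained with a memory constant below $3$. In LMK, the leaves of the recursion are processed one after another, and this places $\Theta(n)$ words on the critical path.
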